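\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\head}[1]{\vspace{0.05in}\noindent\textbf{#1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Conditional Lower Bounds for Exact Greedy Selection in
Competitive Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TCIM framework of Lin and Lui chooses a follower's $k$ seeds by running the
greedy algorithm on $\theta$ sampled subgraphs of a network with $n$ nodes and
$m$ edges. This step costs $c$ times the total size of the samples, where
$c=O(k)$ under the \emph{Distance-based model} and $c=O(kn)$ under the
\emph{Wave propagation model}. We prove that no algorithm that returns the
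greedy seed set can improve either factor polynomially, unless CNF-SAT with $N$
variables and unbounded clause width can be solved in $(2-\epsilon)^N$ time up
to polynomial factors. Under the Wave propagation model, a worst-case
collection of $O(k)$ samples of a sparse network needs essentially $k^2nm$
time, which is quartic for $k\approx n$. This is the cost of evaluating every
node on every sample from scratch in every round. When the samples are drawn at
random as in TCIM, the factor $c$ remains optimal, with $n$ replaced by the
number of nodes in a sample. The bounds concern the exact greedy rule. They do
not apply to algorithms that only have to meet an approximation guarantee.
\end{abstract}

\section{\bf Introduction}

A company that enters a market through viral marketing usually finds a
competitor already there. It must choose $k$ seed users in a social network,
knowing the competitor's seeds, and each user then adopts the product that
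arrives first. Lin and Lui~\cite{LL} studied this \emph{Competitive Influence
Maximization} problem for a whole class of rules for simultaneous arrivals.
Their framework TCIM samples $\theta$ subgraphs, called \emph{Reverse
Accessible Pointed Graphs (RAPGs)}, and runs the greedy algorithm on them. With
probability at least $1-n^{-\ell}$ it is $(1-1/e-\epsilon)$-approximate, and
its expected running time is $O(c(k+\ell)(m+n)\log n/\epsilon^2)$.

The factor $c$ is the only difference between this bound and the single source
bound of Tang et al.~\cite{TXS}. It is the cost of keeping the marginal gains
up to date, per unit of sample size. Lin and Lui obtain $c=O(1)$ when the
follower wins all ties, $c=O(k)$ for the Distance-based model, and $c=O(kn)$
for the Wave propagation model. The last two bounds come from recomputing the
gains in every round, so they look easy to improve. One might try lazy
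evaluation, dynamic data structures, sharing work between samples, or fast
matrix multiplication. We show that, under a satisfiability hypothesis, no
method that preserves the greedy output saves a polynomial factor.

\head{Contributions.}
We assume that CNF-SAT with unbounded clause width has no $(2-\epsilon)^N$-time
algorithm (Hypothesis~\ref{hyp:cnf}). The first two results need this only for
branching programs, which is a weaker assumption (Hypothesis~\ref{hyp:bp}). Fix
$\eta>0$ and a rational $\kappa\in(0,1]$.

\begin{itemize}
\item Under the Wave propagation model, the greedy set of a worst-case
collection of RAPGs with $m\le n$ and $k,\theta\le n^\kappa$ cannot be found in
time $O(n^{2+2\kappa-\eta})$ (Theorem~\ref{thm:wave}). This matches the upper
bound $O(k\theta nm)$ in all four factors at once.

\item Under the same model, random samples do not help. If the RAPGs of a
network have at most $\nu$ nodes, the analysis of TCIM gives $c=O(k\nu)$. No
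algorithm reproduces the output distribution of its node selection phase with
$c=O(k^{1-\eta}\nu)$, even for $k\le\nu$ (Theorem~\ref{thm:random}).

\item Under the Distance-based model, the greedy set of a collection of total
size $O(n)$ with $k\le n^\kappa$ cannot be found in time
$O(n^{1+\kappa-\eta})$, even in deterministic two-layer networks
(Theorem~\ref{thm:dist}). This matches $c=O(k)$.
\end{itemize}

So a polynomial worst-case improvement of $c$ has to give up the exact greedy
rule. We make no claim that approximating the optimal influence is this hard.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem}
defines the problem. Section~\ref{sec:gadget} builds RAPGs whose marginal gains
count satisfying assignments. Section~\ref{sec:bounds} proves the lower bounds,
Section~\ref{sec:compare} compares them with the bounds of TCIM, and
Section~\ref{sec:conclusion} concludes.

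\section{\bf Background and Related Work}\label{sec:related}

\head{Influence Maximization.}
Kempe et al.~\cite{KKT} introduced the single source problem and analyzed its
greedy algorithm. Reverse sampling is due to Borgs et al.~\cite{BBCL} and was
refined in~\cite{TXS}. Recent algorithms remove the factor $k$ from its running
time~\cite{Zhang,Seddighin}. The Distance-based and Wave propagation models are
due to Carnes et al.~\cite{CNWZ}, and the model in which one source wins all
ties is due to Budak et al.~\cite{BAA}. The closest work to ours is~\cite{LL},
which proves only upper bounds on $c$. We know of no earlier lower bound.

\head{The Cost of the Greedy Rule.}
Lazy evaluation~\cite{CELF} preserves the greedy output and is often fast in
practice. Po\v{z}ar~\cite{Pozar} computes all exact single source marginal
gains for the cost of one evaluation on graphs of bounded treewidth. Our
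results conditionally rule out such a saving for Wave propagation scores on
general graphs, although one score takes only linear time. Decreasing
thresholds~\cite{BV} save evaluations by changing the output. In the value
oracle model, a deterministic $(1-1/e)$-approximation needs $\Omega(n^{4/3})$
queries~\cite{Query}, but oracle bounds do not apply to explicitly given
objectives. Conditional hardness of reproducing a greedy procedure exactly has
been shown for hierarchical clustering~\cite{ACH}.

\head{Conditional Lower Bounds.}
The choice of hypothesis needs care. The hyperclique and Max-3-SAT hypotheses
were recently refuted~\cite{Fischer,ALPPW}, and subexponential algorithms for
3-SAT have been announced (see~\cite{ALPPW}). We therefore assume nothing about
constraints of bounded width. Kundu et al.~\cite{KPSXZ} list our CNF
hypothesis, for deterministic algorithms, among those not known to be ruled
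out. Branching program satisfiability was proposed as a source of hardness by
Abboud et al.~\cite{AHVW}.

We borrow three ideas. Splitting the variables into groups and listing the
assignments of each group is due to Williams~\cite{Williams}. Letting a path in
a sparse graph remember only part of an assignment appears in Lincoln et
al.~\cite{LVW}. Forcing many linear relations with one sum of squares goes back
to Behrend~\cite{Behrend}. Strassen~\cite{Strassen} and Vrana and
Christandl~\cite{VC} use it to extract diagonal tensors from matrix
multiplication and cycle tensors, and Lemma~\ref{lem:core} adapts their device.

\section{\bf Greedy Node Selection Problem}\label{sec:problem}

\subsection{Propagation Models and Scores}

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges of unit length, and
a probability on each edge. The competitor $A$ has seeds $S_A$. The follower
$B$ chooses $S\subseteq V\setminus S_A$. A \emph{live graph} keeps each edge
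independently with its probability.

The RAPG with root $r$ in a live graph consists of the nodes that can reach $r$
and are no farther from $r$ than $S_A$ is, together with the edges of their
shortest paths to $r$. A \emph{random RAPG} uses a uniform root and a random
live graph. A \emph{RAPG of $G$} is one that occurs with positive probability.
The \emph{score} $f_R(S)\in[0,1]$ is the probability that $B$ wins the root of
$R$. It is $0$ if $R$ contains no seed, and is otherwise defined as
follows~\cite{CNWZ,LL}.

\begin{itemize}
\item \emph{Distance-based model.} Among the seeds in $S_A\cup S$ nearest to
the root, $f_R(S)$ is the fraction that lie in $S$.

\item \emph{Wave propagation model.} Put $p=1$ on $S$ and $p=0$ on $S_A$. For a
node at finite distance $d\ge1$ from $S_A\cup S$ in $R$, let $p$ be the average
of $p$ over its in-neighbors in $R$ at distance $d-1$. Then $f_R(S)$ is the
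value of $p$ at the root.
\end{itemize}

Write $\Delta_R(w|S)=f_R(S\cup\{w\})-f_R(S)$. For a multiset $\cR$ of RAPGs,
the \emph{gain} of $w$ is $\Delta_\cR(w|S)=\sum_{R\in\cR}\Delta_R(w|S)$. Let
$\|\cR\|$ be the total number of nodes and edges in the members of $\cR$.

\subsection{Problem Definition}

\begin{definition}[Greedy Node Selection]
The input is $G$, $S_A$, $k$ and an explicit multiset $\cR$ of $\theta$ RAPGs
of $G$. The output is any set obtained from $S=\emptyset$ by adding, $k$ times,
a node of largest gain outside $S_A\cup S$. Ties may be broken arbitrarily.
\end{definition}

The procedure $\mathrm{NodeSelection}(G,S_A,k,\theta)$ of~\cite{LL} draws
$\theta$ random RAPGs and solves this problem. We ask only for the final set,
so an algorithm need not compute any gains. Our hypotheses refer to
bounded-error randomized algorithms on a word RAM.

\begin{hypothesis}\label{hyp:cnf}
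For no $\epsilon>0$ can satisfiability of CNF formulas $F$ with $N$ variables
and arbitrary clause width be decided in time $2^{(1-\epsilon)N}|F|^{O(1)}$.
\end{hypothesis}

An \emph{oblivious branching program} of size $M$ has at most $M$ states and a
list of $M$ instructions. Each instruction reads one fixed variable and updates
the state by its own table. The program accepts if its last state is accepting.

\begin{hypothesis}\label{hyp:bp}
For no $\epsilon>0$ can satisfiability of oblivious branching programs with $N$
variables and size $M$ be decided in time $2^{(1-\epsilon)N}M^{O(1)}$.
\end{hypothesis}

A CNF formula can be evaluated literal by literal with three states, so
Hypothesis~\ref{hyp:cnf} implies Hypothesis~\ref{hyp:bp}. The reductions for
Theorems~\ref{thm:wave} and~\ref{thm:dist} are deterministic. For deterministic
algorithms, those two theorems need only the deterministic hypotheses.

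\section{\bf A Reduction Framework for Wave Propagation}\label{sec:gadget}

\subsection{Basic definitions and high level idea}

Fix integer constants $K\ge K'\ge1$. Hidden constants and exponents may depend
on them. Let $\Pi$ be an oblivious branching program of size $M$. Add between
$1$ and $2(K+K')$ dummy variables, so that the number of variables becomes
$N=2(K+K')b$ for an integer $b$. We may assume that $N$ is large and that
$N\le M\le2^N$: a shorter program can be padded, and for a longer one
exhaustive search is polynomial in $M$. Put
\[
q=2^b,\qquad [q]=\{0,\dots,q-1\},\qquad k=q^{K'}.
\]
Cut the variables into blocks of $b$ bits, and group the blocks as
\[
x,z\in[q]^{K'},\qquad y,u\in[q]^{K},
\]
with a dummy variable in $x$. We identify $x$ with an integer in
$\{0,\dots,k-1\}$. Thanks to the dummy, a satisfiable $\Pi$ has a satisfying
assignment with $x\ne0$. Define
\[
Y_z(t,u)=|\{y:\Pi\text{ accepts }(x=t,y,u,z)\}|
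\]
for $1\le t<k$, and put $Y_z(0,u)=0$.

Our graphs have two kinds of \emph{sources}, which have no incoming edges.
There is a \emph{candidate} for each $u\in U=[q]^K$, and there are
\emph{scheduled seeds} $s_1,\dots,s_k$. Let $S_t=\{s_1,\dots,s_t\}$.

The four groups of variables correspond to the four factors of $k\theta nm$.
The round number encodes $x$, the RAPG encodes $z$, the candidate encodes $u$,
and a path inside the RAPG encodes $y$. The greedy algorithm will take
$s_1,s_2,\dots$ in order, and will switch to a candidate exactly when the
current round number extends to a satisfying assignment.

There are three obstacles. First, a chosen seed is never removed, so $s_t$
still acts in all later rounds. We cancel its effect with signs. Second, a node
of a graph of size about $q^K$ can remember only about $K$ blocks, while $x$
and $y$ together have up to $2K$ blocks and are read many times. We keep two
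blocks in one register and check consistency with a sum of squares. Third, a
seed placed inside a RAPG arrives before $A$ and wins the root outright. We
make such seeds unattractive in Section~\ref{sec:bounds}.

\subsection{From random programs to RAPGs}

\begin{definition}[Test program]
A test program runs for a fixed number $T$ of steps from a fixed state. At step
$i\in\{0,\dots,T-1\}$, in state $\alpha$, it draws $h$ uniformly from a
nonempty finite set that depends on $(i,\alpha)$. It then \emph{tests} a set
$Q$ of sources, possibly empty, and moves to a new state. Both $Q$ and the new
state are determined by $(i,\alpha,h)$.

For a set $S$ of sources, the \emph{factor} of a test is $1/2$ if
$Q\cap S\ne\emptyset$, and $1$ otherwise. Let $\psi(S)$ be the expected product
of all factors. The \emph{size} of the program is the number of triples
$(i,\alpha,h)$ plus the sum of $|Q|+T$ over the distinct tested sets $Q$.
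\end{definition}

The program never learns the result of a test. Only the factors depend on $S$.

\begin{lemma}\label{lem:compile}
Every test program gives a RAPG $R$, of size linear in the size of the program,
with one competitor seed $a$. Under the Wave propagation model,
$f_R(S)=1-\psi(S)$ for every set $S$ of sources.
\end{lemma}

\begin{proof}
Create a \emph{state node} $(i,\alpha)$ at depth $2i$ for $0\le i\le T$, and a
\emph{choice node} $(i,\alpha,h)$ at depth $2i+1$ for $i<T$. If this choice
leads to the state $\alpha'$, add the edges
\[
(i+1,\alpha')\to(i,\alpha,h)\to(i,\alpha).
\]
Place $a$ and all sources at depth $2T+1$, and join $a$ to every $(T,\alpha)$.
For each nonempty tested set $Q$, add a \emph{relay path}
$Q^{2T}\to Q^{2T-1}\to\dots\to Q^{2}$, with $Q^j$ at depth $j$. Join every
member of $Q$ to $Q^{2T}$. Join $Q^{2i+2}$ to every choice node of step $i$
that tests $Q$. The root is the initial state node. Delete the nodes that
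cannot reach it.

Every edge lowers the depth by one, and $a$ has the largest depth, so the
result is a RAPG. All seeds have the same depth. Hence $p$ at a reached node is
the average over all its reached in-neighbors.

The seed $a$ reaches every state node and choice node, and $p(T,\alpha)=0$. The
relay path of $Q$ is reached if and only if $Q\cap S\ne\emptyset$, and then
$p=1$ on it. So $1-p$ at a choice node equals the factor of its test times
$1-p$ at the next state node. At a state node, $1-p$ is the average over its
choices. Backward induction on $i$ gives $1-p=\psi(S)$ at the root.
\end{proof}

\subsection{Reading the seed set}

We use two kinds of steps. Each draws a uniform \emph{sign} $e\in\{+1,-1\}$.

\begin{itemize}
\item A \emph{round probe} on $x\in\{0,\dots,k-1\}$ tests $\{s_{x+1}\}$ if
$e=+1$, and $\{s_x\}$ if $e=-1$. Here $s_0$ means $s_k$.

\item A \emph{candidate probe} on a variable of the group $u$ also draws a
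uniform bit, called its \emph{guess}. If $e=+1$, it tests nothing. If $e=-1$,
it tests the set of candidates in which that variable equals the guess.
\end{itemize}

\begin{lemma}\label{lem:probe}
Let $\lambda$ be the factor of a probe.
\begin{enumerate}
\item If $S$ contains exactly $t$ scheduled seeds, then a round probe on a
uniform $x$ has $\E[\lambda]=1-t/(2k)$.
\item If those seeds form $S_t$ and $x\ne0$ is fixed, then $\E_e[e\lambda]$ is
$1/4$ for $x=t$, and $0$ otherwise.
\item If $S\cap U=\{u\}$, then a candidate probe has $\E[\lambda]=7/8$. For a
fixed guess, $\E_e[e\lambda]$ is $1/4$ if the guess agrees with $u$, and $0$
otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Each scheduled seed is tested by exactly two of the $2k$ pairs $(x,e)$. This
gives 1). In 2), the two signs have different factors only when $s_x\in S$ and
$s_{x+1}\notin S$, that is, when $x=t$. Then
$\E_e[e\lambda]=\frac12(1-\frac12)$. In 3), the factor is $1/2$ for the correct
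guess with $e=-1$, and $1$ in the other three cases.
\end{proof}

Thus $\E[\lambda]$ does not depend on which candidate was chosen, while the
signed mean isolates both the candidate and the round.

\subsection{Counting satisfying assignments}

For each $z\in[q]^{K'}$ we define a test program $\mathrm{Core}_z$. Its state
holds integer registers $r_1,\dots,r_K$, an integer counter $H$, a state of
$\Pi$, and a value $\chi\in\{-1,0,1\}$. Initially $H=0$ and $\chi=1$. Every
probe multiplies $\chi$ by its sign. Nothing else is remembered between steps.

\begin{enumerate}
\item For $i=1,\dots,K$, draw $r_i\in[q]$. Let $x=(r_1,\dots,r_{K'})$, and let
$y_i=r_i$ for $i>K'$. Run a round probe on $x$. If $x=0$, set $\chi=0$.

\item For $j=0,\dots,M-1$, do the following.
\begin{enumerate}
\item For $i=1,\dots,K'$, draw $y_{ij}\in[q]$ and compute
$x_{ij}=(r_i-jy_{ij})\bmod q$. If instruction $j$ of $\Pi$ reads a bit of the
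block $x_i$ or $y_i$, execute it on that bit of $x_{ij}$ or $y_{ij}$. Then set
\[
r_i\leftarrow r_i+y_{ij},\qquad H\leftarrow H+My_{ij}^2.
\]
\item If instruction $j$ reads any other variable, execute it now. A bit of
$y_i$ with $i>K'$ is taken from $r_i$. A bit of $z$ is built into the program.
For a bit of $u$, run a candidate probe and use its guess.
\end{enumerate}

\item For $i=1,\dots,K'$, draw $x'_i\in[q]$ and set
\[
H\leftarrow H-(r_i-x'_i)^2,\qquad r_i\leftarrow x'_i.
\]
Run a round probe on $x'=(r_1,\dots,r_{K'})$. If $x'=0$, set $\chi=0$.

\item If $H\ne0$ or $\Pi$ rejects, set $\chi=0$. Draw $h\in\{1,2\}$, and test
$U$ if $h\le1+\chi$.
\end{enumerate}

Let $L$ be the number of instructions that read a variable of $u$. Define
\begin{gather*}
Z_t=\Big(1-\frac{t}{2k}\Big)^2,\qquad
\beta=\frac34\Big(\frac78\Big)^L,\\
\gamma=4^{-(L+3)}\,k^{-2}\,2^{-L}\,q^{-(K-K')-K'M}.
\end{gather*}

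\begin{lemma}\label{lem:core}
Let $\psi_z$ be the function $\psi$ of $\mathrm{Core}_z$. If $S$ consists of
any $t$ scheduled seeds, then $\psi_z(S)=Z_t$. For $0\le t<k$ and $u\in U$,
\[
\psi_z(S_t\cup\{u\})=\beta Z_t-\gamma\,Y_z(t,u).
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the product of the factors of the $L+2$ probes. Both $x$ and
$x'$ are uniform, and the factors of different probes depend on disjoint sets
of independent draws. If $S$ has no candidate, only the two round probes can
have factors below $1$. Lemma~\ref{lem:probe} then gives the first claim.

Now let $S=S_t\cup\{u\}$. By Lemma~\ref{lem:probe}, $\E[\Lambda]=(7/8)^LZ_t$.
Given the final $\chi$, the last test has mean factor $3/4-\chi/4$. Therefore
\[
\psi_z(S)=\beta Z_t-\tfrac14\,\E[\Lambda\chi].
\]
Fix all draws of phases 1--3 except the signs. They determine whether $\chi$ is
set to $0$. If it is not, then $x,x'\ne0$ and $\chi$ is the product of the
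signs. The average of $\Lambda\chi$ over the signs then factors over the
probes. By Lemma~\ref{lem:probe}, it is $4^{-(L+2)}$ if $x=x'=t$ and every
guess agrees with $u$, and it is $0$ otherwise. In particular,
$\E[\Lambda\chi]=0$ for $t=0$.

Let $t\ge1$, and consider draws with $x=x'=t$ and correct guesses. After
phase~2 we have $r_i=x_i+\sum_jy_{ij}$ for $i\le K'$. So the final counter is
\begin{align*}
H&=\sum_{i\le K'}\Big(M\sum_jy_{ij}^2-\Big(\sum_jy_{ij}\Big)^2\Big)\\
 &=\sum_{i\le K'}\ \sum_{j<j'}(y_{ij}-y_{ij'})^2.
\end{align*}
Hence $H=0$ if and only if, for each $i\le K'$, all $y_{ij}$ have a common
value $y_i$. In that case $r_i=x_i+jy_i$ at the start of iteration $j$, so
$x_{ij}=x_i$ for every $j$. Thus $\Pi$ is executed on the single assignment
$(t,y,u,z)$.

The contributing draws therefore correspond one-to-one to the $Y_z(t,u)$
accepted values of $y$. Each has probability $k^{-2}2^{-L}q^{-(K-K')-K'M}$, so
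$\frac14\E[\Lambda\chi]=\gamma Y_z(t,u)$.
\end{proof}

\subsection{The construction as a whole}

We now give each scheduled seed a private bonus, which makes it slightly better
than an unsuccessful candidate when its turn comes. Put
\[
\delta=\frac{\gamma}{kq},\qquad
\pi_j=Z_j-\beta Z_{j-1}+\delta\quad(1\le j\le k).
\]

\begin{lemma}\label{lem:pi}
For $k\ge8$ we have $1>\pi_1>\pi_2>\dots>\pi_k>0$.
\end{lemma}

\begin{proof}
We have $Z_1\le1-1/(2k)$ and $\delta<1/(2k)$, so $\pi_1<1$. Also
$Z_k/Z_{k-1}=(k/(k+1))^2>3/4\ge\beta$, so $\pi_k>0$. Finally,
$Z_{j-1}-Z_j=(4k-2j+1)/(4k^2)$. For $j<k$ this gives
\begin{align*}
\pi_j-\pi_{j+1}&\ge(Z_j-Z_{j+1})-\tfrac34(Z_{j-1}-Z_j)\\
&=\frac{4k-2j-7}{16k^2}>0.\qedhere
\end{align*}
\end{proof}

The test program $\mathrm{Full}_z$ first draws $i\in\{0,\dots,2k\}$. If $i=0$,
it runs $\mathrm{Core}_z$. Otherwise it sets $j=\lceil i/2\rceil$ and tests
$\{s_j\}$ with probability $\pi_j$. Each $\pi_j$ is a dyadic number with
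$O(MN)$ bits. So this probability is realized exactly by comparing random bits
with the bits of $\pi_j$, using $O(k)$ states in total. Idle steps make all
branches equally long. Let $R_z$ be the RAPG of $\mathrm{Full}_z$ from
Lemma~\ref{lem:compile}.

\head{Size of the construction.}
We always have $0\le r_i<(M+1)q$ and $|H|\le K(M+1)^2q^2$. So there are
$q^{K+2}M^{O(1)}$ states and $M^{O(1)}$ steps. Every step after the first has
at most $q$ choices. The tested sets are $k$ singletons and at most $2N+1$
subsets of $U$. The vector $z$ affects only the successor state in steps that
read a bit of $z$, where there are two possibilities. Consequently, if we
identify nodes with the same name, even the \emph{union} of all the graphs
$R_z$ has at most
\begin{equation}\label{eq:size}
\nu_0=q^{K+3}M^{O(1)}
\end{equation}
nodes and edges. Each $R_z$ can be written down in time $\nu_0M^{O(1)}$,
without knowing any $Y_z(t,u)$.

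\begin{lemma}\label{lem:decide}
Let $\cR_0$ be a multiset of fewer than $kq$ of the RAPGs $R_z$, containing
every $R_z$ at least once. Let $0\le t<k$. Then
\[
\Delta_{\cR_0}(s_{t+1}|S_t)\ge|\cR_0|/(48k).
\]
Moreover, compare the gains given $S_t$ of the sources outside $S_t$. If
$Y_z(t,u)=0$ for all $z$ and $u$, then $s_{t+1}$ is the unique best source.
Otherwise every best source is a candidate.
\end{lemma}

\begin{proof}
For a set $S$ of sources, Lemma~\ref{lem:compile} gives
\[
(2k+1)f_{R_z}(S)=1-\psi_z(S)+\sum_{s_j\in S}\pi_j.
\]
By Lemma~\ref{lem:core}, for $j>t$ and $u\in U$,
\begin{align*}
(2k+1)\Delta_{R_z}(s_j|S_t)&=Z_t-Z_{t+1}+\pi_j,\\
(2k+1)\Delta_{R_z}(u|S_t)&=(1-\beta)Z_t+\gamma Y_z(t,u).
\end{align*}
By Lemma~\ref{lem:pi}, the first expression is largest only at $j=t+1$, where
it equals $(1-\beta)Z_t+\delta$. This is at least $1/16$, since $\beta\le3/4$
and $Z_t\ge1/4$. As $2k+1\le3k$, the first claim follows.

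Summing over $\cR_0$, the gain of $u$ minus the gain of $s_{t+1}$ is
\[
\frac{1}{2k+1}\Big(\gamma\sum_{R_z\in\cR_0}Y_z(t,u)-|\cR_0|\,\delta\Big).
\]
Since $0<|\cR_0|\delta<\gamma$, this is negative if the sum is $0$, and
positive otherwise.
\end{proof}

\section{\bf Lower Bounds for Specific Propagation Models}\label{sec:bounds}

\subsection{Wave Propagation Model}

To keep the greedy algorithm away from the inner nodes of $R_z$, we let its
first seed take almost all of their value.

\begin{theorem}\label{thm:wave}
Assume Hypothesis~\ref{hyp:bp}. Let $\kappa\in(0,1]$ be rational and let
$\eta>0$. Under the Wave propagation model, no algorithm solves Greedy Node
Selection in time $O(n^{2+2\kappa-\eta})$ on all instances with $m\le n$,
$k\le n^\kappa$ and $\theta\le n^\kappa$. This holds even if $G$ is acyclic and
$|S_A|=1$.
\end{theorem}

\begin{proof}
We may assume $\eta\le1$. Choose $K\ge13/\eta$ such that $K'=\kappa K$ is an
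integer. Given $\Pi$, apply Section~\ref{sec:gadget}, where $k=q^{K'}$. The
budget of our instance will be $k+1$.

Add a source $s_*$, and precede $\mathrm{Full}_z$ by $\log_2k$ steps that test
$\{s_*\}$. Let $R'_z$ be the resulting RAPG. For every set $S$ of the old
sources,
\begin{equation}\label{eq:dilute}
1-f_{R'_z}(S\cup\{s_*\})=\big(1-f_{R_z}(S)\big)/k.
\end{equation}
Let $G$ be the union of the $R'_z$, together with a new node $r_U$ that has an
edge from every candidate. Put $S_A=\{a\}$. Give every edge probability $1/2$,
so that every subgraph is a possible live graph. The collection $\cR$ consists
of the following $3k+3$ RAPGs of $G$:
\begin{itemize}
\item the $k$ graphs $R'_z$;
\item the star with root $r_U$ and leaves $U$;
\item the one-node RAPG $\{s_j\}$, for each $j$;
\item $k+2$ copies of the one-node RAPG $\{s_*\}$.
\end{itemize}

In the first round $s_*$ gains at least $k+2$. Every other node lies in at most
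$k+1$ members of $\cR$, so $s_*$ is chosen.

Suppose that the current set is $\{s_*\}\cup S_t$ with $t<k$. By
\eqref{eq:dilute}, the total score still available in the graphs $R'_z$ is at
most $1$. So every node that is not a source, including $r_U$, gains at most
$1$. An unchosen source $w$ gains exactly
\[
1+\frac1k\sum_z\Delta_{R_z}(w|S_t),
\]
which exceeds $1$ for $w=s_{t+1}$. By Lemma~\ref{lem:decide}, the next node is
$s_{t+1}$ if all $Y_z(t,u)$ vanish, and a candidate otherwise. By induction on
$t$, the greedy set meets $U$ if and only if $\Pi$ is satisfiable.

Add isolated nodes until $m\le n$ and $3k+3\le n^\kappa$. Since
$k^{1/\kappa}=q^K$, the bound \eqref{eq:size} still gives
$n\le q^{K+3}M^{O(1)}$. Writing the instance takes time
$q^{K+K'+3}M^{O(1)}$. Also
\begin{align*}
(K+3)(2+2\kappa-\eta)&\le2(K+K')+12-\eta K\\
&\le2(K+K')-1.
\end{align*}
Since $2^N=q^{2(K+K')}$, the supposed algorithm decides satisfiability in time
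$(2^N/q)M^{O(1)}$. This contradicts Hypothesis~\ref{hyp:bp} with
$\epsilon=1/(2K+2K')$.
\end{proof}

\subsection{Wave Propagation Model with random RAPGs}

The collection in Theorem~\ref{thm:wave} is possible but unlikely, so one might
still hope for a better \emph{expected} cost. For a network with given $S_A$,
let $\nu$ and $\mu$ be the largest numbers of nodes and of edges in a RAPG. The
argument of~\cite{LL} maintains the gains in $O(k\nu\cdot\theta\mu)$
operations, and then uses $\nu\le n$. In the next theorem, the algorithm may
sample in any way it likes, or not sample at all.

\begin{theorem}\label{thm:random}
Assume Hypothesis~\ref{hyp:bp} and let $\eta>0$. Under the Wave propagation
model, no algorithm with input $(G,S_A,k,\theta)$ and expected running time
\[
O(n+m+k^{1-\eta}\nu\cdot\theta\mu)
\]
always has an output distribution within total variation distance $1/4$ of that
of $\mathrm{NodeSelection}(G,S_A,k,\theta)$. This holds even if all edge
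probabilities are $1$, $k\le\nu$ and $\theta=\lceil1000\,k\ln n\rceil$.
\end{theorem}

\begin{proof}
Assume $\eta\le1$ and take $K=K'\ge7/\eta$. For every $z$, take $100$ copies of
$R_z$. These $100k$ copies share the sources and the competitor seed $a$, and
are otherwise disjoint. From the root of each copy, add edges to $kq\nu_0$ new
\emph{leaves}. All edge probabilities are $1$, and the budget is $k$.

The shared nodes have no incoming edges. So the RAPG of a leaf is its copy of
$R_z$ with one more edge, and it has the same score as $R_z$ on sets of
sources. Every other RAPG lies inside one copy or is a single node. Hence
$k\le\nu$ and $\nu,\mu\le\nu_0+1$. Since $M\le2^N$, we have $\ln n=O(N)$, so
$\theta\le kq/100$ for large $N$.

A uniform node fails to be a leaf with probability at most $1/(kq)$. Thus all
$\theta$ sampled roots are leaves with probability at least $0.99$. Given this,
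the number of samples in a fixed copy is binomial with mean
$\rho=\theta/(100k)\ge10\ln n$. By the Chernoff bound, it lies outside
$[1,2\rho]$ with probability at most $e^{-\rho}+e^{-\rho/3}\le2n^{-3}$. So with
probability at least $0.98$, all roots are leaves and every copy receives
between $1$ and $\theta/(50k)$ samples.

Assume this event. An eligible node that is not a source belongs to one copy or
to its leaves, so it gains at most $\theta/(50k)$. By Lemma~\ref{lem:decide},
$s_{t+1}$ gains at least $\theta/(48k)$ given $S_t$. As in
Theorem~\ref{thm:wave}, the greedy set meets $U$ if and only if $\Pi$ is
satisfiable.

Run the supposed algorithm, stop it after $20$ times its expected time bound,
and accept if its output meets $U$. The error probability is at most
$0.25+0.02+0.05<1/3$. The two parts of the running time are
\begin{align*}
n+m&=O(k^2q\nu_0)\le q^{3K+4}M^{O(1)},\\
k^{1-\eta}\nu\theta\mu&\le q^{4K+6-\eta K}M^{O(1)}.
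\end{align*}
Both are at most $q^{4K-1}M^{O(1)}=(2^N/q)M^{O(1)}$, and so is the time to
build $G$. This contradicts Hypothesis~\ref{hyp:bp}.
\end{proof}

This $\theta$ has the order that the analysis of TCIM prescribes. Indeed, $S_k$
wins each leaf with probability at least $1/48$, so the optimal influence is
$\Theta(n)$. Also $k\le\sqrt n$. The sample bound of~\cite[Lemma~3]{LL} is then
$\Theta(k\log n)$ for constant $\epsilon$ and $\ell$.

\subsection{Distance-based Model}

Here we use only \emph{stars}. The star $\mathrm{St}(j,Q)$ is a new root with
edges from $j$ competitor seeds and from a set $Q$ of sources. For $j\ge1$, its
score is $i/(j+i)$ when $i$ members of $Q$ are chosen. For $j=0$, its score is
$1$ as soon as $i\ge1$. We first show that a few small stars give a source any
desired bonus with high precision.

\begin{lemma}\label{lem:crt}
Let $r\ge1$ be an integer, let $\tau\ge r+1$ be rational, and let $s$ be a
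source. One can efficiently construct stars $\mathrm{St}(j,\{s\})$, of total
size $O(\tau)+r^{O(1)}$, in which the total gain of $s$ differs from $\tau$ by
less than $2^{-r}$.
\end{lemma}

\begin{proof}
Let $P\ge2^r$ be the product of the first $r$ primes, and let
$i=\lfloor\tau P\rfloor$. By the Chinese remainder theorem,
$i/P=i_0+\sum_pi_p/p$ for integers $i_0$ and $0\le i_p<p$, where $p$ ranges
over these primes. The sum over $p$ is less than $r$, so $0\le i_0\le\tau$.
Take $i_0$ stars $\mathrm{St}(0,\{s\})$ and, for each $p$, take $i_p$ stars
$\mathrm{St}(p-1,\{s\})$. The primes are at most $r^{O(1)}$.
\end{proof}

\begin{theorem}\label{thm:dist}
Assume Hypothesis~\ref{hyp:cnf}. Let $\kappa\in(0,1]$ be rational and let
$\eta>0$. Under the Distance-based model, no algorithm solves Greedy Node
Selection in time $O(n^{1+\kappa-\eta})$ on all instances with $m\le n$,
$\|\cR\|\le3n$ and $k\le n^\kappa$. This holds even if $G$ has two layers, all
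edge probabilities are $1$, and $\cR$ contains the RAPG of every node exactly
once.
\end{theorem}

\begin{proof}
We may assume $\eta\le\kappa$. Let $F$ have $N$ variables and $M\ge1$ clauses.
List the assignments of the first $\lfloor\kappa N/(1+\kappa)\rfloor$ variables
as $x_1,\dots,x_{k/2}$, which defines $k$. Create a candidate $u\in U$ for each
assignment of the other variables, and scheduled seeds $s_1,\dots,s_k$. Again
let $S_t=\{s_1,\dots,s_t\}$.

\emph{Stars.} Take $d=2M$ coordinates, a first and a second one for each
clause. The set $I(u)$ contains the first coordinate of each clause that $u$
does not satisfy, and the second coordinate of every other clause. Thus
$|I(u)|=M$. The set $I(s_{2i-1})$ contains the first coordinates of the clauses
that $x_i$ does not satisfy, and $I(s_{2i})$ is its complement among all $d$
coordinates. Then $(x_i,u)$ satisfies $F$ if and only if
$I(u)\cap I(s_{2i-1})=\emptyset$. We create two families of stars.
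\begin{itemize}
\item For each coordinate, a \emph{clause star} $\mathrm{St}(k,Q)$, where $Q$
consists of the sources $w$ whose set $I(w)$ contains that coordinate.
\item For each of the $\log_2k$ bit positions and each bit value, $10d$
\emph{clock stars} $\mathrm{St}(k,Q)$. Here $Q$ consists of $U$ and of those
$s_j$ for which $j-1$ has that value in that position.
\end{itemize}
If $i$ sources of such a star are chosen, another one gains
$\phi(i)=k/((k+i)(k+i+1))$. Put $\zeta=1/(4k^2)$. For $0\le i\le k-2$,
\begin{equation}\label{eq:second}
\zeta\le\phi(i)-\phi(i+1)\le8\zeta,
\end{equation}
because this difference is $2k/((k+i)(k+i+1)(k+i+2))$.

\emph{Thresholds.} Let $D_t(w)$ be the gain of $w$ given $S_t$ in these two
families. All candidates gain the same amount $C_t$ in the clock stars. Define
\[
g_t=C_t+M\phi(\lfloor t/2\rfloor)+(-1)^t\zeta/2\qquad(0\le t<k).
\]
For $t=2i$, every clause star has $i$ chosen sources, so $D_t(u)=g_t-\zeta/2$.
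For $t=2i-1$, the clause stars of $I(s_t)$ have $i$ chosen sources and the
others have $i-1$. By \eqref{eq:second}, in all cases
\begin{equation}\label{eq:cand}
\begin{cases}
D_t(u)=g_t+\zeta/2&\text{if }t=2i-1,\ F(x_i,u)=1,\\
D_t(u)\le g_t-\zeta/2&\text{otherwise.}
\end{cases}
\end{equation}

Next let $t+1<j\le k$, and consider adding $s_{t+1}$ to $S_t$. At least $10d$
clock stars contain $s_{t+1}$ but not $s_j$. So $C_t$ falls by at least
$10d\zeta$ more than the clock gain of $s_j$ does. The gain of $s_j$ in the
clause stars falls by at most $8d\zeta$. Finally,
$g_t-g_{t+1}\ge C_t-C_{t+1}-\zeta$. Together these give
\[
(g_t-g_{t+1})-\big(D_t(s_j)-D_{t+1}(s_j)\big)\ge(2d-1)\zeta\ge\zeta.
\]
Summing over the rounds $t,\dots,j-2$ yields
\begin{equation}\label{eq:order}
D_t(s_j)-D_{j-1}(s_j)\le g_t-g_{j-1}-\zeta.
\end{equation}

\emph{Bonuses.} Let $r=\log_2(8k^2)$ and $W=r+d+2$. Add $W$ stars
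$\mathrm{St}(0,U)$. Use Lemma~\ref{lem:crt} to give $s_j$ a bonus that differs
by less than $2^{-r}=\zeta/2$ from
\[
\tau_j=W+g_{j-1}-D_{j-1}(s_j).
\]
The lemma applies, because $D_{j-1}(s_j)\le C_{j-1}+d$ and
$g_{j-1}\ge C_{j-1}-1$. Also $\tau_j=O(M\log k)$. Let $G$ be the union of all
the stars, with a common pool of competitor seeds. Let $\cR$ contain the RAPG
of every node once.

\emph{The greedy run.} A star root or an isolated node gains at most $1$. Each
unchosen source gains $1$ from its own RAPG. Given $S_t$, subtract $1+W+g_t$
from the gain of every source. For $s_{t+1}$, the result lies strictly between
$-\zeta/2$ and $\zeta/2$. In particular, $s_{t+1}$ gains more than $1$. For
$s_j$ with $j>t+1$, the result is less than $-\zeta/2$ by \eqref{eq:order}. For
a candidate, it is $\zeta/2$ in the first case of \eqref{eq:cand}, and at most
$-\zeta/2$ otherwise. By induction on $t$, the greedy set meets $U$ if and only
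if $F$ is satisfiable.

\emph{Size.} There are $O(M\log k)$ clause and clock stars, and all $\tau_j$
can be computed by updating their counts once per scheduled seed. Add isolated
nodes until $m\le n$ and $k\le n^\kappa$. Then $\|\cR\|=n+2m\le3n$. Both $n$
and the construction time are at most $2^{N/(1+\kappa)}|F|^{O(1)}$. The
supposed algorithm would decide satisfiability in time
$2^{(1-\eta/(1+\kappa))N}|F|^{O(1)}$, contrary to Hypothesis~\ref{hyp:cnf}.
\end{proof}

In these instances, $\sum_{R\in\cR}f_R(S)$ is the exact expected influence of
$S$. So Theorem~\ref{thm:dist} also applies to the classical greedy algorithm,
which involves no sampling.

\section{\bf Comparison with TCIM}\label{sec:compare}

The table compares the upper bounds on $c$ from the analysis of~\cite{LL} with
what our hypotheses exclude for exact greedy selection, for every $\eta>0$.

\begin{center}
\small
\begin{tabular}{lcc}
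\hline
Model and samples & Upper bound & Excluded\\
\hline
Distance-based, worst case & $O(k)$ & $O(k^{1-\eta})$\\
Wave, worst case & $O(kn)$ & $O((kn)^{1-\eta})$\\
Wave, random & $O(k\nu)$ & $O(k^{1-\eta}\nu)$\\
\hline
\end{tabular}
\end{center}

\head{Precision.}
The upper bounds count arithmetic operations, but the lower bounds do not come
from the cost of long numbers. Every comparison used in our proofs has a margin
of at least $2^{-O(MN)}$, and of order $k^{-2}$ or more in
Theorem~\ref{thm:dist}. So $M^{O(1)}$ bits per gain suffice in the first two
reductions, and $O(\log n)$ bits suffice in the third. Arithmetic of this
precision is absorbed by the polynomial factors in the hypotheses.

\head{Scope.}
Theorem~\ref{thm:wave} uses a worst-case collection, Theorem~\ref{thm:random}
uses networks with $n$ much larger than $\nu$, and Theorem~\ref{thm:dist} uses
a collection of linear total size. They show that the bounds on $c$ are tight.
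They do not show that the end-to-end expected running times of TCIM are tight
as functions of $n$ and $m$. The greedy rule is also essential. For example,
decreasing thresholds~\cite{BV} replace the $k$ rounds by
$O(\epsilon^{-1}\log(n/\epsilon))$ passes and lose only $\epsilon$ in the
approximation ratio, but they return a different set.

\section{\bf Conclusion}\label{sec:conclusion}

We asked how far the model-dependent factor $c$ of TCIM can be reduced without
changing its greedy output. Unless CNF-SAT of unbounded width has a
$(2-\epsilon)^N$-time algorithm, the worst-case values $O(k)$ for the
Distance-based model and $O(kn)$ for the Wave propagation model admit no
polynomial improvement. For Wave propagation, the weaker branching program
hypothesis suffices, and the bound persists for random samples with $n$
replaced by the number of nodes in a RAPG. We leave open the corresponding
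bounds for dense networks, and for random samples under the Distance-based
model.

\begin{thebibliography}{99}
\small

\bibitem{LL} Y.~Lin and J.~C.~S. Lui, ``Algorithmic design for competitive
influence maximization problems,'' arXiv:1410.8664, 2014.

\bibitem{TXS} Y.~Tang, X.~Xiao, and Y.~Shi, ``Influence maximization:
Near-optimal time complexity meets practical efficiency,'' in \emph{SIGMOD},
2014.

\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread
of influence through a social network,'' in \emph{KDD}, 2003.

\bibitem{BBCL} C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier, ``Maximizing
social influence in nearly optimal time,'' in \emph{SODA}, 2014.

\bibitem{Zhang} Z.~Zhang, ``Budget-independent influence maximization in nearly
linear time,'' arXiv:2609.23604, 2026.

\bibitem{Seddighin} S.~Seddighin, ``Maximizing social influence in almost
linear time,'' arXiv:2609.36236, 2026.

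\bibitem{CNWZ} T.~Carnes, C.~Nagarajan, S.~M. Wild, and A.~van Zuylen,
``Maximizing influence in a competitive social network: A follower's
perspective,'' in \emph{ICEC}, 2007.

\bibitem{BAA} C.~Budak, D.~Agrawal, and A.~El~Abbadi, ``Limiting the spread of
misinformation in social networks,'' in \emph{WWW}, 2011.

\bibitem{CELF} J.~Leskovec, A.~Krause, C.~Guestrin, C.~Faloutsos,
J.~VanBriesen, and N.~Glance, ``Cost-effective outbreak detection in
networks,'' in \emph{KDD}, 2007.

\bibitem{Pozar} M.~Po\v{z}ar, ``Exact greedy influence maximization in linear
time on bounded-treewidth graphs,'' arXiv:2609.19960, 2026.

\bibitem{BV} A.~Badanidiyuru and J.~Vondr\'ak, ``Fast algorithms for maximizing
submodular functions,'' in \emph{SODA}, 2014.

\bibitem{Query} ``Faster greedy algorithms and a query lower bound for
knapsack-constrained monotone submodular maximization,'' arXiv:2612.21633,
2026.

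\bibitem{ACH} A.~Abboud, V.~Cohen-Addad, and H.~Houdroug\'e, ``Subquadratic
high-dimensional hierarchical clustering,'' in \emph{NeurIPS}, 2019.

\bibitem{Fischer} N.~Fischer, ``The hyperclique hypothesis is false,''
arXiv:2611.03880, 2026.

\bibitem{ALPPW} J.~Alman, B.~Li, N.~Pant, K.~Pratt, and R.~Williams, ``Finding
hypercliques faster than brute force,'' arXiv:2611.05082, 2026.

\bibitem{KPSXZ} M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue, and M.~Zehavi,
``After ETH: Foundations of subexponential parameterized algorithms,''
arXiv:2612.03668, 2026.

\bibitem{AHVW} A.~Abboud, T.~D. Hansen, V.~Vassilevska~Williams, and
R.~Williams, ``Simulating branching programs with edit distance and friends,''
in \emph{STOC}, 2016.

\bibitem{Williams} R.~Williams, ``A new algorithm for optimal 2-constraint
satisfaction and its implications,'' \emph{Theoret. Comput. Sci.}, vol.~348,
2005.

\bibitem{LVW} A.~Lincoln, V.~Vassilevska~Williams, and R.~Williams, ``Tight
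hardness for shortest cycles and paths in sparse graphs,'' in \emph{SODA},
2018.

\bibitem{Behrend} F.~A. Behrend, ``On sets of integers which contain no three
terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA},
vol.~32, 1946.

\bibitem{Strassen} V.~Strassen, ``Relative bilinear complexity and matrix
multiplication,'' \emph{J. Reine Angew. Math.}, vol.~375/376, 1987.

\bibitem{VC} P.~Vrana and M.~Christandl, ``Entanglement distillation from
Greenberger--Horne--Zeilinger shares,'' \emph{Comm. Math. Phys.}, vol.~352,
2017.

\end{thebibliography}

\end{document}
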